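# Sample-based Exact Regularization: How Many Function Values Does a Derivative Penalty Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based approximate regularization (SAR) estimates a $k$-th derivative penalty by averaging squared finite differences, each of which reads $k+1$ function values. The estimate is convex but biased. We ask how many values a sample must read to be both convex and exactly unbiased. For the directional penalties of SAR, the answer is $k+2$. For the thin-plate penalty $\int\|D^kf\|_F^2\,d\nu$, it is $\max\{2k,k+2\}$ in every dimension $d\ge2$. Both answers hold whenever the sampling density is lower semicontinuous. In particular, the weighted Hessian energy is exactly an average of squared four-point differences. With fewer than $2k$ values, every convex estimator distorts the thin-plate penalty by a factor of order at least $d^{\lfloor k/2\rfloor}$, and we find the sharp constant.

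## 1. Introduction

Derivative penalties are the basis of smoothing splines (Wahba, 1990), but their integrals are rarely available in closed form for general features. The SAR method of Bachman, Farahmand & Precup (2014) avoids these integrals. It draws a point and a direction, evaluates the features at $k+1$ points along the resulting line, and squares the $k$-th difference. Each sample adds a positive semidefinite matrix to the regularizer, so the learning problem stays convex. The price is a bias that more samples do not remove.

There are standard ways to reduce such a bias. Wider difference formulas improve its order but do not eliminate it. Randomized telescoping (Rhee & Glynn, 2015) eliminates it by subtracting one square from another, which loses convexity. It is therefore natural to ask whether a bounded number of function values can give a sample that is convex and unbiased, and if so, how many are needed.

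We answer this question for two families of penalties. For the directional penalties of SAR, one additional value is necessary and sufficient, and we give an explicit algorithm. The thin-plate penalty is harder. Its usual estimator, a mixed difference along $k$ independent directions, reads $2^k$ values and is still biased. We show that for $k\ge2$, exact unbiasedness is possible with $2k$ values and impossible with fewer.

Section 2 defines the problem, and Section 3 describes the sampling constructions. Section 4 states the results and compares them with earlier work. Examples and limitations follow in Sections 5 and 6.

## 2. Derivative penalties and their samplers

Fix $k\ge1$ and a probability measure $\nu$ on $\mathbb R^d$. For a symmetric $k$-tensor $A$, write $A[s^k]=A[s,\dots,s]$. Given a probability measure $s_x$ on unit directions at each point $x$, the *directional penalty* targeted by SAR is

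$$J_k(f)=\int\!\oint \big(D^kf(x)[s^k]\big)^2\,ds_x\,d\nu .$$

For a positive semidefinite quadratic form $Q$ on symmetric $k$-tensors, let

$$J^Q(f)=\int Q\big(D^kf(x)\big)\,d\nu .$$

The *thin-plate penalty* $J_k^F$ is the case $Q(A)=\|A\|_F^2$, the sum of the squares of all $d^k$ entries.

Bachman et al. describe $J_2$ with uniform directions as penalizing the squared Frobenius norm of the Hessian $H$. There is also a trace term:

$$\oint (s^\top Hs)^2\,ds=\frac{2\|H\|_F^2+(\operatorname{tr}H)^2}{d(d+2)} .$$

We will see that no choice of directions removes it.

**Standing assumption.** For $J^Q$, the measure $\nu$ has a lower semicontinuous density $w$. For $J_k$, the joint law of point and direction is $\rho(x,s)\,dx\,\sigma(ds)$, where $\sigma$ is a probability measure on the sphere and $\rho$ is finite and lower semicontinuous.

This covers SAR's fuzzy point sampler with half-normal lengths and its blurry box sampler with a nondegenerate box, each combined with either of its direction samplers.

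A *stencil* is a functional $Lf=\sum_i c_if(x_i)$ with finitely many distinct *nodes* $x_i$ and nonzero real coefficients. It has *order $k$* if it annihilates $\mathcal P_{k-1}$, the polynomials of degree less than $k$. An *exact $m$-point sampler* for a penalty $J$ is a random stencil with at most $m$ nodes such that

$$\mathbb E\,(Lf)^2=J(f)\qquad\text{for all } f\in C^k(\mathbb R^d),$$

where both sides may be infinite. Put $|f|_j=\sup_{x,\,|s|=1}|D^jf(x)[s^j]|$. The sampler is *bounded* if, for some constant $C$, almost surely

$$(Lf)^2\le C\max\{|f|_k^2,\,|f|_{k+1}^2\}\qquad\text{for all } f\in C^{k+1}. \tag{1}$$

Our lower bounds apply to a larger class. A *convex $m$-point estimator* has the form $G(f)=g(f(X_1),\dots,f(X_m))$. The points and the convex function $g:\mathbb R^m\to\mathbb R$ are jointly random and do not depend on $f$. The estimator is *unbiased* if $\mathbb E\,G(f)=J(f)$ for every smooth $f$ with $|f|_k<\infty$.

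## 3. The Exact Sampling Method

### 3.1. Removing the finite-difference bias

For knots $T=\{t_0<\dots<t_j\}$ with $j\ge1$, let $\Delta_Tg=j!\,[t_0,\dots,t_j]g$ be the normalized divided difference. Then $\Delta_Tg=\int g^{(j)}M_T$, where the B-spline $M_T$ is a probability density on $[t_0,t_j]$. Its mean is the average $\bar t$ of the knots, and its variance is

$$v(T)=\frac{\sum_i(t_i-\bar t)^2}{(j+1)(j+2)} .$$

We write $\Delta_{x,s,T}f$ for $\Delta_T$ applied to $t\mapsto f(x+ts)$.

Insert a new knot $z\in(t_0,t_j)$, and put

$$U=T\cup\{z\},\qquad T^-=U\setminus\{t_j\},\qquad T^+=U\setminus\{t_0\},$$

$$\lambda=\frac{z-t_0}{t_j-t_0},\qquad c=\frac{(z-t_0)(t_j-z)}{(j+1)^2}.$$

We call this a *split* of $T$. It satisfies

$$\lambda(\Delta_{T^-}g)^2+(1-\lambda)(\Delta_{T^+}g)^2-(\Delta_Tg)^2=c\,(\Delta_Ug)^2. \tag{2}$$

Thus the gain from refining a squared difference is itself a square, with one more node. Algorithm 1 samples from all the gains produced by repeated splitting.

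**Algorithm 1** Refine($T$)

1. Split $T$ at the midpoint of its leftmost longest gap.
2. Choose one of three actions:
   - with probability $c/v(T)$, return $U$;
   - with probability $\lambda v(T^-)/v(T)$, return Refine($T^-$);
   - with probability $(1-\lambda)v(T^+)/v(T)$, return Refine($T^+$).

The algorithm never evaluates $g$. Lemma 6 shows that its output $U$ satisfies

$$\int (g^{(j)})^2M_T=(\Delta_Tg)^2+v(T)\,\mathbb E\,(\Delta_Ug)^2. \tag{3}$$

### 3.2. Sampling from $\nu$ and $s_x$

Identity (3) integrates against a B-spline. To obtain the prescribed density, we first cut it into uniform chords, as in slice sampling (Neal, 2003). We then write each uniform density as a mixture of B-splines.

Let $\theta_i=1/(1+2^{-i})$ for $i\in\mathbb Z$, and fix any $\epsilon>0$ and $q\in(0,1)$.

**Algorithm 2** ExactSampler($\rho,\sigma,k,\epsilon,q$)

1. Draw $(X,S)$ from $\rho\,dx\,d\sigma$, and draw $u$ uniformly from $(0,\rho(X,S))$.
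2. Let $(a,b)$ be the largest open interval around $0$ on which $\rho(X+tS,S)>u$ and $X\cdot S+t\notin\epsilon\mathbb Z$.
3. Draw $i\in\mathbb Z$ with probability $(\theta_{i+k}-\theta_i)/k$. Set $T=\{a+(b-a)\theta_l:i\le l\le i+k\}$.
4. With probability $1-q$, return $(1-q)^{-1/2}\Delta_{X,S,T}$.
5. Otherwise set $U=\mathrm{Refine}(T)$ and return $(v(T)/q)^{1/2}\Delta_{X,S,U}$.

### 3.3. Sampling complex directions

Collinear differences see the tensor $D^kf$ only through its values $D^kf[s^k]$ at real directions. An ellipse gives access to complex directions while using only real evaluations. For $z\in\mathbb C^d$, define

$$L_zf=\sum_{j=0}^{2k-1}(-1)^jf\big(\operatorname{Re}(e^{\mathrm i\pi j/k}z)\big). \tag{4}$$

If $f$ is a polynomial of degree at most $k$, then $f(\operatorname{Re}(e^{\mathrm i\theta}z))$ is a trigonometric polynomial of degree at most $\deg f$. The alternating sum retains only the frequencies $\pm k$. Hence $L_z$ has order $k$, and for $f_A(x)=A[x^k]/k!$,

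$$L_zf_A=\frac{4k}{2^kk!}\operatorname{Re}A[z^k]. \tag{5}$$

For a complex Gaussian $z$, the mean square of (5) is proportional to $\|A\|_F^2$. This gives a $2k$-point estimator that is exact on polynomials of degree $k$. The main difficulty is to make it exact on all of $C^k$ without adding nodes.

## 4. Theoretical Analysis

We first give the two optimal counts (Theorems 1 and 2). We then state the sharper lower bound and the more general construction behind the second count (Theorems 3 and 4). The proofs are in Appendix A.

**Theorem 1 (Directional penalties).**

(a) *Algorithm 2 is an exact $(k+2)$-point sampler for $J_k$, and almost surely*

$$(Lf)^2\le\max\Big\{\frac{|f|_k^2}{1-q},\ \frac{\epsilon^2|f|_{k+1}^2}{4q}\Big\}\qquad\text{for all }f\in C^{k+1}.$$

(b) *No convex $(k+1)$-point estimator is unbiased for $J_k$ or for $J_k^F$.*

The expected number of evaluations is $k+1+q$. The extra evaluation is therefore indispensable, but it can be made arbitrarily rare. For $d=1$ the two penalties coincide, so Theorem 1 settles both.

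**Theorem 2 (Thin-plate penalties).** *Let $d\ge2$ and $m=\max\{2k,k+2\}$. Then $J_k^F$ has a bounded exact $m$-point sampler, with a constant $C$ depending only on $k$ and $d$. No convex estimator with fewer than $m$ points is unbiased for $J_k^F$.*

Below $2k$ points, the obstruction is already present on polynomials, where the step length plays no role.

**Theorem 3 (Distortion below the threshold).** *Let $d,k\ge2$. Suppose that a convex estimator $G$ with at most $2k-1$ points satisfies*

$$J_k^F(f)\le\mathbb E\,G(f)\le\kappa\,J_k^F(f)\qquad\text{for all }f\in\mathcal P_k. \tag{6}$$

*Then*

$$\kappa\ \ge\ \kappa_{k,d}:=\binom{d/2+k-1}{\lfloor k/2\rfloor}.$$

*A multiple of SAR with uniform directions satisfies (6) with $\kappa=\kappa_{k,d}$.*

The best distortion in (6) is thus the same for every budget from $k+1$ to $2k-1$. It drops to $1$ at $2k$.

To state the general construction, let $\mathcal Q$ be the space of quadratic forms on symmetric $k$-tensors. Let $\mathcal C_m\subset\mathcal Q$ be the convex cone generated by the forms $A\mapsto(Lf_A)^2$, where $L$ has order $k$ and at most $m$ nodes. Testing on polynomials shows that $J^Q$ can have an exact $m$-point sampler only if $Q\in\overline{\mathcal C_m}$. For isotropic penalties, this condition is nearly sufficient.

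**Theorem 4 (From polynomials to all functions).** *Let $d\ge2$ and $m\ge k+2$. If $Q$ is invariant under the orthogonal group and lies in the interior of $\mathcal C_m$, then $J^Q$ has a bounded exact $m$-point sampler. Its constant $C$ does not depend on $\nu$.*

The proof writes a squared stencil as a local term plus a *signed* mixture of squared collinear differences. The negative part of this mixture is the obstacle. We use the stencil at many separated scales, so that positive mass left over at coarse scales cancels negative mass at finer ones. By (2), moving mass to a finer scale only adds squares with $k+2$ nodes.

Now let $f_{\mathbf w}=\phi^\top\mathbf w$ with $\phi:\mathbb R^d\to\mathbb R^p$. Independent copies $L_1,\dots,L_N$ of an exact sampler give the Tikhonov matrix $\tilde\Sigma_N=\frac1N\sum_i(L_i\phi)(L_i\phi)^\top$.

**Corollary 5.** *Suppose that the sampler is exact for $J$ and satisfies (1). Let $\phi\in C^{k+1}$ satisfy $\|D^j\phi(x)[s^j]\|_2\le K$ for $j=k,k+1$, all $x$ and all unit $s$. With probability at least $1-\delta$, every $\mathbf w\in\mathbb R^p$ satisfies*

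$$\big|\mathbf w^\top\tilde\Sigma_N\mathbf w-J(f_{\mathbf w})\big|\le CK^2\|\mathbf w\|_2^2\,\frac{1+\sqrt{\log(1/\delta)}}{\sqrt N}.$$

Theorem 2 of Bachman et al. treats $k=1$ and contains an $O(\epsilon^2)$ term that does not decrease with $N$. Here there is no such term, at any order.

Several earlier results are close to ours. The formula of Bourgain, Brezis & Mironescu (2001) recovers Sobolev energies from differences, as do its weighted and higher-order versions (Stefani, 2025; Wang, 2026). These formulas involve a limit.

Exact identities are classical for Lebesgue measure. For $f\in C_c^\infty(\mathbb R^d)$, Plancherel's theorem expresses $\int\|D^kf\|_F^2\,dx$ through squared differences of order $k+1$ at all scales (cf. Stein, 1970). In that setting, integration by parts makes the uniform directional and thin-plate penalties proportional, so the threshold $2k$ does not appear. In one dimension, exact identities also come from tight spline frames (Ron & Shen, 1997; Chui, He & Stöckler, 2004). Identity (3) is a probabilistic form of that construction, and we do not claim knot insertion as a new idea.

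To our knowledge, the optimal counts, Theorem 4, and the bound of Theorem 3 for arbitrary convex estimators are new. The geometric step in the lower bounds is a classical Cayley–Bacharach fact (cf. Eisenbud, Green & Harris, 1996).

## 5. Examples

The table lists function values per sample for $d\ge2$.

| Order $k$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| SAR for $J_k$ (biased) | 2 | 3 | 4 | 5 | 7 |
| Optimal exact sampler for $J_k$ | 3 | 4 | 5 | 6 | 8 |
| Mixed differences for $J_k^F$ (biased) | 2 | 4 | 8 | 16 | 64 |
| Optimal exact sampler for $J_k^F$ | 3 | 4 | 6 | 8 | 12 |

**High dimension.** Bachman et al. apply SAR up to order four on MNIST, where $d=784$. There $\kappa_{2,d}=393$ and $\kappa_{4,d}=77{,}815$. Every convex seven-point estimator therefore distorts the fourth-order thin-plate penalty by a factor of at least $77{,}815$, while eight points suffice for exactness.

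**A penalty whose bias costs extra points.** Consider $\int_{[0,1]^2}(\partial_1\partial_2f)^2$. Its quadratic form lies in $\mathcal C_4$, but the smallest exact sampler has six points. So Theorem 4 needs some hypothesis beyond $Q\in\mathcal C_m$.

To see this, note that an exact sampler almost surely annihilates all polynomials in $x_1$ alone or in $x_2$ alone. Every occupied row and column then has at least two nodes. With at most five nodes, $Lf$ must be $c$ times the average of $\partial_1\partial_2f$ over a rectangle, and $f=x_1x_2$ gives $\mathbb E c^2=1$. For $f_n=n^{-2}\cos(n(x_1+x_2))$, dominated convergence gives $\mathbb E(Lf_n)^2\to0$, whereas the penalty tends to $1/2$.

Conversely, expand $\partial_1\partial_2f$ in the Haar basis obtained by bisecting rectangles along alternating axes. Each coefficient is a stencil with at most six nodes. Sampling the terms of Parseval's identity with importance weights gives an exact sampler.

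## 6. Discussion

Our counts are a continuous analogue of the *factor width* of a matrix, the least sparsity of the vectors in a decomposition into outer products (Boman et al., 2005). Complex probes are familiar in trace and tensor-norm estimation (Meyer & Avron, 2023; Chen, Sun & Xi, 2026), where an oracle supplies tensor contractions. Stencil (4) instead reads real function values, in the spirit of contour differentiation (Lyness & Moler, 1967).

The results have three limitations. The thin-plate sampler is obtained by an existence argument, and we have no useful estimate of its constant $C$. The lower bounds concern convex estimators whose points do not depend on $f$, as is needed to build a regularizer before fitting. Finally, the samplers occasionally place nodes very close together, and our analysis assumes exact arithmetic. An explicit thin-plate sampler with moderate variance would be the next step toward practical use.

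## A. Proofs

We begin with three lemmas.

**Lemma 6.** *Identity (2) holds. Algorithm 1 is well defined, stops almost surely, and satisfies (3) for every $g\in C^j$.*

*Proof.* For $a,b\in U$, the recurrence for divided differences reads

$$[U\setminus a]g-[U\setminus b]g=(b-a)[U]g.$$

So $[U\setminus a]g$ is affine in $a$. Since $z=\lambda t_j+(1-\lambda)t_0$,

$$\Delta_T=\lambda\Delta_{T^-}+(1-\lambda)\Delta_{T^+},\qquad \Delta_{T^+}-\Delta_{T^-}=\frac{t_j-t_0}{j+1}\,\Delta_U .$$

These relations give (2), and also $M_T=\lambda M_{T^-}+(1-\lambda)M_{T^+}$. The law of total variance now gives

$$v(T)=c+\lambda v(T^-)+(1-\lambda)v(T^+),$$

so the three probabilities in Algorithm 1 sum to one.

Consider the binary tree of repeated splits. At a vertex $e$, let $T_e,U_e,c_e$ be the data of the split. Let $p_e$ be the product of the weights $\lambda$ or $1-\lambda$ on the path to $e$. Along any path, the longest gap shrinks by a factor of at least two every $j$ steps. Hence $\operatorname{diam}T_e\to0$ uniformly as the depth $|e|$ grows.

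The algorithm reaches $e$ with probability $p_ev(T_e)/v(T)$, so it stops almost surely. It stops at $e$ with probability $p_ec_e/v(T)$. Summing (2) gives

$$\sum_{|e|=n}p_e(\Delta_{T_e}g)^2=(\Delta_Tg)^2+\sum_{|e|<n}p_ec_e(\Delta_{U_e}g)^2 .$$

Since $M_T=\sum_{|e|=n}p_eM_{T_e}$ and $g^{(j)}$ is uniformly continuous on $[t_0,t_j]$, the left side tends to $\int(g^{(j)})^2M_T$. This proves (3). $\square$

**Lemma 7.** *A nonzero stencil of order $k$ has at least $k+1$ nodes. If it has at most $\max\{2k-1,k+1\}$ nodes, they are collinear.*

*Proof.* With at most $k$ nodes, some product of at most $k-1$ affine functions vanishes at all nodes but one. This proves the first claim.

We prove the second by induction. It is trivial for $k=1$. Let $k\ge2$, and suppose that the node set $X$ is not collinear and has $|X|\le2k-1$. For any line $\ell$, choose an affine function $a$ that vanishes on $\ell$ and at no node off $\ell$. Then $f\mapsto L(af)$ has order $k-1$ and nonempty node set $X\setminus\ell$. So every line misses at least $k$ nodes.

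Take $\ell$ through two nodes. Then $|X\setminus\ell|\le2k-3$, so by induction $X\setminus\ell$ lies on a line $\ell'$. This line contains at least $k$ nodes and misses at least $k$, a contradiction. $\square$

**Lemma 8.** *Let $G$ be a convex estimator that is unbiased for $J_k$ or $J_k^F$, or that satisfies (6). We may assume that $G$ is even and nonnegative with $G(0)=0$. Then, almost surely, $G(f)$ depends on $f$ only through the values $Lf$ of the order-$k$ stencils on its points.*

*Proof.* Replace $G(f)$ by $\frac12(G(f)+G(-f))-G(0)$, which preserves the hypotheses. The new estimator is nonnegative and has mean zero on $\mathcal P_{k-1}$. By separability and continuity, it almost surely vanishes on all of $\mathcal P_{k-1}$.

A finite convex function that vanishes on a subspace is invariant under translation by that subspace. Finally, the annihilator of $\mathcal P_{k-1}$ restricted to the points is the space of order-$k$ stencils on those points. $\square$

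**Proof of Theorem 1.** (a) Lower semicontinuity makes $(a,b)$ almost surely nonempty and its endpoints measurable. By Lemma 13(b), the average of $M_T$ over step 3 is the uniform density on $(a,b)$. Thus (3) gives

$$\mathbb E(Lf)^2=\mathbb E\,\frac1{b-a}\int_a^b\big(D^kf(X+tS)[S^k]\big)^2dt .$$

Given $(S,u)$, the point $X$ is uniform on $\{\rho(\cdot,S)>u\}$. Up to a null set, the chords of step 2 partition this set. By Fubini's theorem, averaging over the chord through $X$ preserves the mean, so the right side equals $J_k(f)$. The almost sure bound follows from $v(T)\le\epsilon^2/4$ and the fact that divided differences are averages of derivatives.

(b) Suppose that $G$ is unbiased. By Lemmas 7 and 8, almost every realization of $G$ is zero or has the form $\psi(\Delta_{x,s,T}f)$, where $|T|=k+1$ and $\psi$ is even, nonnegative and convex. Some coordinate of $s$ has modulus at least $d^{-1/2}$. Hence, whenever $|f|_k\le1$,

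$$G(f)\le\sum_{i=1}^dG\big(d^{k/2}x_i^k/k!\big),$$

and the right side is integrable.

For a unit vector $e$, let $f_n=n^{-k}\cos(n\,e\cdot x)$ and $\tilde f_n=n^{-k}\sin(n\,e\cdot x)$. Both tend uniformly to zero, so $\mathbb E[G(f_n)+G(\tilde f_n)]\to0$ by dominated convergence. However,

$$J_k^F(f_n)+J_k^F(\tilde f_n)=1,\qquad J_k(f_n)+J_k(\tilde f_n)=\mathbb E(S\cdot e)^{2k},$$

and the last quantity is positive for some $e$. This is a contradiction. $\square$

We next deduce Theorem 2 from Theorems 3 and 4, whose proofs follow.

**Proof of Theorem 2.** The lower bound is Theorem 1(b) for $k=1$ and Theorem 3 for $k\ge2$. For the upper bound, by Theorem 4 it suffices to show that $\|\cdot\|_F^2$ is interior to $\mathcal C_{2k}$.

Put $Q_z(A)=|A[z^k]|^2$. Applying (5) to $z$ and to $e^{\mathrm i\pi/(2k)}z$ shows that $Q_z\in\mathcal C_{2k}$. For a standard complex Gaussian vector, $\mathbb E\,z^a\bar z^b=a!\,\mathbf 1_{a=b}$, and therefore $\mathbb E\,Q_z=k!\,\|\cdot\|_F^2$.

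If this point were not interior, some nonzero linear functional $\ell$ on $\mathcal Q$ would be nonnegative on $\mathcal C_{2k}$ and vanish at $\mathbb E\,Q_z$. By continuity, $\ell(Q_z)=0$ for all $z$. This is a polynomial identity in $(z,\bar z)$, so $\ell$ annihilates $A\mapsto A[u^k]A[v^k]$ for all real $u,v$. These forms span $\mathcal Q$, because the functionals $A\mapsto A[u^k]$ span the dual of the symmetric tensors. Hence $\ell=0$, a contradiction. $\square$

**Proof of Theorem 3.** Let $\mathcal H_l$ be the space of harmonic forms of degree $l$, and let $\|\cdot\|_S$ be the $L^2$ norm for the uniform probability measure on the sphere. Identify $A$ with the form $p(x)=A[x^k]$, so that $p(\partial)p=k!\|A\|_F^2$. For $h\in\mathcal H_l$,

$$\nabla^2(|x|^{2j}h)=4j(j+l+d/2-1)\,|x|^{2j-2}h .$$

Together with Lemma 16, this shows that on $|x|^{2j}\mathcal H_{k-2j}$,

$$k!\,\|A\|_F^2=r_j\|p\|_S^2,\qquad r_j=2^kj!\,(d/2)_{k-j},$$

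where $(\cdot)_n$ is the rising factorial. The numbers $r_j$ decrease for $0\le j\le\lfloor k/2\rfloor$, and $r_0/r_{\lfloor k/2\rfloor}=\kappa_{k,d}$. On a polynomial of degree at most $k$ with $D^kf=A$, SAR with uniform directions has mean $\|p\|_S^2$. Multiplying it by $r_0/k!$ proves the last assertion of the theorem.

For the lower bound, apply Lemma 8 and fix a realization of $G$. Two lines with $k+1$ points each would require at least $2k+1$ points. By Lemma 7, all order-$k$ stencils on the points of $G$ therefore lie on one line. Let $s$ be its unit direction, chosen arbitrarily if there is no such stencil. Every such stencil satisfies

$$Lf_A=A[s^k]\;L\big[(s\cdot x)^k/k!\big].$$

Hence $G(f_A)$ is a function of $A[s^k]$ alone.

Let $A_j$ be a centered Gaussian element of $|x|^{2j}\mathcal H_{k-2j}$, isotropic for $\|\cdot\|_S$ and with mean square norm one. By rotation invariance, $A_j[s^k]$ is standard normal for every $j$ and every unit $s$. So the average of $G(f_{A_j})$ over $A_j$ does not depend on $j$. Now average over $G$ and apply (6) with $j=0$ and $j=\lfloor k/2\rfloor$. This gives $r_0\le\kappa\,r_{\lfloor k/2\rfloor}$. $\square$

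The proof of Theorem 4 needs some notation. Fix $d\ge2$ and $m\ge k+2$.

- $\mathcal K$ is the cone of forms $\Phi(f)=\int(Lf)^2d\pi(L)$. Here $\pi$ is a finite positive measure on order-$k$ stencils with at most $m$ nodes. The nodes lie in a common bounded set, and (1) holds with a common constant.
- The *symbol* of $\Phi\in\mathcal K$ is the form $[\Phi](A)=\Phi(f_A)$ in $\mathcal Q$. It is unchanged when $\Phi$ is replaced by $\Phi_{y,h}(f)=h^{-2k}\Phi(f(y+h\,\cdot))$. For $0<h\le1$, this operation also preserves (1).
- A form is *local* if it equals $\sum_{|a|,|b|\le k}\int\partial^af\,\partial^bf\,d\mu_{ab}$ for finite, compactly supported signed measures $\mu_{ab}$.
- A *block* is a form $\Phi\in\mathcal K$ such that $\Phi(f)=\int B(x)(D^kf(x))\,dx$ on $C^k$, for some $B\in C_c^\infty(\mathbb R^d;\mathcal Q)$. Its symbol is $\int B$. The symbols of blocks form a convex cone $\Lambda$, invariant under the orthogonal group.
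- A *shape* is a set of $k+1$ real knots up to translation, represented with smallest knot $0$. For a finite signed measure $\alpha$ on triples $(x,s,T)$ of a point, a direction and a shape, with $|x|$ and $\operatorname{diam}T$ bounded, put
$$\Xi_\alpha(f)=\int(\Delta_{x,s,T}f)^2\,d\alpha .$$
We write $\bar\alpha$ for the marginal of $\alpha$ on $(s,T)$. For signed measures, superscripts $\pm$ denote positive and negative parts, and $\|\cdot\|$ is total variation.

We will show that $Q$ is interior to $\Lambda$, and then assemble $J^Q$ from blocks.

**Lemma 9 (Reduction to lines).** *For every stencil $L$ of order $k$, we have $(Lf)^2=\Theta(f)+\Xi_\alpha(f)$, where $\Theta$ is local and $\alpha$ is a discrete signed measure of nonnegative total mass.*

*Proof.* Since $\sum_i c_i=0$,

$$(Lf)^2=-\tfrac12\sum_{i,j}c_ic_j\big(f(x_i)-f(x_j)\big)^2 .$$

Each nonzero square is $|x_i-x_j|^2$ times a squared first divided difference. By (3), a squared divided difference is a local term minus a finite positive mixture of squared differences of the next order. Apply this at orders $1,\dots,k-1$.

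Algorithm 1 commutes with dilations. The pair $(i,j)$ therefore contributes a discrete measure of mass $-\frac12c_ic_j(-1)^{k-1}b_k|x_i-x_j|^{2k}$, where $b_k>0$ depends only on $k$. The total mass is

$$\tfrac12b_k(-1)^k\sum_{i,j}c_ic_j|x_i-x_j|^{2k}.$$

Now $|y|^{2k}$ is a positive multiple of the spherical average of $(s\cdot y)^{2k}$. Since $L$ has order $k$, binomial expansion leaves only the middle term:

$$(-1)^k\sum_{i,j}c_ic_j(s\cdot x_i-s\cdot x_j)^{2k}=\binom{2k}{k}\Big(\sum_ic_i(s\cdot x_i)^k\Big)^2\ge0.\qquad\square$$

**Lemma 10 (Removing lower derivatives).** *Let $\mathcal B(f,g)=\sum_{|a|,|b|\le k}\int c_{ab}\,\partial^af\,\partial^bg$ with real $c_{ab}\in C_c^\infty$. Suppose that $\mathcal B$ vanishes whenever either argument lies in $\mathcal P_{k-1}$. Then $\mathcal B$ has a representation of the same kind using only $|a|=|b|=k$.*

*Proof.* We work over $\mathbb C$ and take real parts at the end. Let $\mathcal R=\mathbb C[\zeta_1,\dots,\zeta_d]$ act on $\mathcal D=C_c^\infty$ by $\zeta=-\partial$, and on $\mathbb C[\xi,\eta]$ by $\zeta=\xi+\eta$. By integration by parts, the rule

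$$c\otimes\xi^a\eta^b\ \longmapsto\ \int c\,\partial^af\,\partial^bg$$

maps $\mathcal D\otimes_{\mathcal R}\mathbb C[\xi,\eta]$ to bilinear forms on smooth functions.

The monomials $\xi^a$ are an $\mathcal R$-basis of $\mathbb C[\xi,\eta]$. So each element of the tensor product is uniquely $\sum c_a\otimes\xi^a$, and it gives the form $\int g\sum c_a\partial^af$. This form vanishes for all $f\in\mathcal P_{k-1}$ exactly when $c_a=0$ for $|a|<k$. Equivalently, the element lies in $\mathcal D\otimes(\xi)^k$, where $(\xi)$ is the ideal generated by the $\xi_i$. The same argument applies to $g$ and $\eta$.

Let $F$ consist of the polynomials of degree at most $2k$ in $\xi$ when written in the variables $(\xi,\zeta)$. The element defining $\mathcal B$ lies in $\mathcal D\otimes F$. By Lemma 14, it lies in $\mathcal D\otimes W$, where

$$W=F\cap(\xi)^k\cap(\eta)^k .$$

It suffices to prove $W\subset W_0$, where $W_0$ is the $\mathcal R$-span of the $\xi^a\eta^b$ with $|a|=|b|=k$.

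Both spaces are invariant under $GL_d$. By Lemma 15, we need only consider elements of $W$ of the form $\omega^lb(\xi_1,\eta_1)$, where

$$\omega=\xi_1\eta_2-\xi_2\eta_1=\xi_1\zeta_2-\xi_2\zeta_1=\zeta_1\eta_2-\zeta_2\eta_1 .$$

Membership in the two ideals forces $(\xi_1\eta_1)^e$ to divide $b$, where $e=\max\{k-l,0\}$. Membership in $F$ then makes the element an $\mathcal R$-combination of terms

$$\omega^l(\xi_1\eta_1)^e\xi_1^i,\qquad l+2e+i\le2k .$$

The three expressions for $\omega$ show that each of $\xi_1\eta_1$, $\omega$, $\omega\xi_1$ and $\omega^2$ is an $\mathcal R$-combination of products $\xi_r\eta_t$. Each term above is a product of exactly $k$ such factors:

$$(\xi_1\eta_1)^{k-l}(\omega\xi_1)^i\,\omega^{l-i}\quad\text{if }l\le k,\qquad (\omega^2)^{l-k}(\omega\xi_1)^i\,\omega^{2k-l-i}\quad\text{if }l>k .$$

Thus $W\subset W_0$. The resulting identity extends from smooth functions to $C^k$ by mollification. $\square$

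**Lemma 11 (Completion to a block).** *Suppose that $\Phi\in\mathcal K$ and $\Phi=\Theta+\Xi_\alpha$, with $\Theta$ local. Then $\overline\Lambda$ contains the form*

$$A\longmapsto[\Phi](A)+\int A[s^k]^2\,d(\bar\alpha)^- .$$

*Proof.* Let $\chi$ be a smooth, compactly supported probability density, and put $\chi_R=R^{-d}\chi(\cdot/R)$. Averaging translates against $\chi_R$ gives $\Phi_R=\Theta_R+\Xi_{\alpha_R}$, with $[\Phi_R]=[\Phi]$. As $R\to\infty$,

$$\|\alpha_R-\chi_R\,dx\otimes\bar\alpha\|\le\int\|\chi_R(\cdot-x)-\chi_R\|_1\,d|\alpha|\longrightarrow0. \tag{7}$$

With $U=\mathrm{Refine}(T)$, define

$$\Psi_R(f)=\Phi_R(f)+\Xi_{\alpha_R^-}(f)+\int v(T)\,\mathbb E(\Delta_{x,s,U}f)^2\,d\alpha_R^+ .$$

All three terms lie in $\mathcal K$, since $m\ge k+2$, and the last has symbol zero. By (3),

$$\Psi_R(f)=\Theta_R(f)+\iint\big(D^kf(x+ts)[s^k]\big)^2M_T(t)\,dt\,d\alpha_R^+ ,$$

so $\Psi_R$ is local.

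A further average of translates against $\chi$ makes its coefficients smooth and preserves its symbol. The result lies in $\mathcal K$, so its bilinear form vanishes when either argument is in $\mathcal P_{k-1}$. By Lemma 10, it is a block. Its symbol is $[\Phi](A)+\int A[s^k]^2d\alpha_R^-$. Taking negative parts is a contraction in total variation, so (7) completes the proof. $\square$

Let $\mathcal G$ be the convex cone of signed measures on shapes generated by

$$\lambda\delta_{T^-}+(1-\lambda)\delta_{T^+}-\delta_T ,$$

over all splits of all shapes. Its elements have finite support and mass zero. For a measure $\beta$ on shapes, let $\beta_h$ be its image under $T\mapsto hT$.

**Lemma 12 (Cancellation across scales).** *Let $\beta$ be a finite discrete signed measure on shapes with nonnegative total mass, and let $\eta>0$. There are $h_1,\dots,h_n\in(0,1]$ and $\gamma\in\mathcal G$ such that the negative part of $\frac1n\sum_i\beta_{h_i}+\gamma$ has mass at most $2\eta$.*

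*Proof.* We first claim that for any shapes $T,T'$ and all sufficiently small $h$, some $\gamma\in\mathcal G$ satisfies

$$\delta_T+\gamma\ \ge\ \tfrac1{2k}\,\delta_{hT'} . \tag{8}$$

Let $\ell=\operatorname{diam}T'$. Let $Z$ consist of $T$ and the points of $h(T'+\ell\mathbb Z)$ in the convex hull of $T$. Starting from $T$, split each knot set at a point of $Z$ that lies in its hull and is not yet one of its knots. Each child has fewer points of $Z$ in its hull, so the process ends. We obtain

$$\delta_T+\gamma=\sum_ip_i\delta_{Z_i},\qquad M_T=\sum_ip_iM_{Z_i},$$

where $p_i\ge0$ and the $Z_i$ are the sets of $k+1$ consecutive points of $Z$.

Apart from a bounded number of exceptions, every translate $h(T'+j\ell)$ inside the hull of $T$ is one of the $Z_i$. By Lemma 13(c), its weight is $\frac{h\ell}{k}(M_T(y_j)+O(h))$ for a point $y_j$ in its hull, uniformly in $j$. These weights form a Riemann sum that tends to $1/k$. This proves (8).

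Choose a finitely supported $\beta'\neq0$ with the same total mass as $\beta$ and with $\|\beta-\beta'\|\le\eta$. Put $K=2k\|\beta'\|$, and let $\mu_0$ be a point mass of size $K$.

Suppose that $\mu_{i-1}\ge0$ has finite support and mass at least $K$. Write

$$\mu_{i-1}=\sum_{T,T'}\mu_{i-1}(T)\,\frac{|\beta'(T')|}{\|\beta'\|}\,\delta_T .$$

Apply (8) to each of these finitely many pairs, with a common $h_i\le1$. This gives $\gamma_i\in\mathcal G$ with $\mu_{i-1}+\gamma_i\ge|\beta'|_{h_i}$. Hence

$$\mu_i=\mu_{i-1}+\gamma_i+\beta'_{h_i}$$

is again nonnegative and finitely supported, with mass at least $K$.

Summing over $i$ gives $\sum_{i\le n}(\beta'_{h_i}+\gamma_i)\ge-\mu_0$. With $\gamma=\frac1n\sum_i\gamma_i$, the negative part in the statement has mass at most $K/n+\eta$. Take $n\ge K/\eta$. $\square$

**Proof of Theorem 4.**

*Invariant elements of $\mathcal C_m$ lie in $\overline\Lambda$.* Such an element equals its own average over the orthogonal group. So it suffices to treat $[\Phi]$, where $\Phi$ is the average of $(Lf)^2$ over the orthogonal images of one order-$k$ stencil with at most $m$ nodes.

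By Lemma 9, $\Phi=\Theta+\Xi_\alpha$ with $\bar\alpha=\sigma_0\otimes\beta$. Here $\sigma_0$ is uniform on the sphere, and $\beta$ is discrete with nonnegative mass. Choose $h_i$ and $\gamma$ by Lemma 12.

For each split occurring in $\gamma$, place the identity (2) on a uniformly random line through the origin. The weighted sum of these identities is a form $\Gamma\in\mathcal K$ with symbol zero. It equals $\Xi_{\alpha'}$ for a measure $\alpha'$ with marginal $\sigma_0\otimes\gamma$.

The form $\frac1n\sum_i\Phi_{0,h_i}+\Gamma$ lies in $\mathcal K$ and has symbol $[\Phi]$. Its nonlocal part has marginal $\sigma_0\otimes(\frac1n\sum_i\beta_{h_i}+\gamma)$. By Lemma 11, $[\Phi]$ is within $O(\eta)$ of $\overline\Lambda$. Let $\eta\to0$.

*$Q$ is interior to $\Lambda$.* For any order-$k$ stencil $L$ with at most $m$ nodes, Lemmas 9 and 11 put the form $(Lf_A)^2+\int A[s^k]^2d(\bar\alpha)^-$ in $\overline\Lambda$. Lemma 11, applied to the positive measure $\delta_0\otimes(\bar\alpha)^-$, also puts the second summand in $\overline\Lambda$. So the linear span of $\overline\Lambda$ contains $\mathcal C_m$, and is therefore all of $\mathcal Q$.

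Hence $\overline\Lambda$ has an interior point. Averaging it gives an invariant interior point $Q_0$. For small $t>0$, the form $Q-tQ_0$ is invariant and lies in $\mathcal C_m$, so it lies in $\overline\Lambda$. Thus $Q$ is interior to $\overline\Lambda$, and by convexity it is interior to $\Lambda$.

We can therefore choose a basis $Q_1,\dots,Q_M$ of $\mathcal Q$ inside $\Lambda$ with $\sum_iQ_i=Q$. Indeed, start with any basis that sums to $Q$ and contract it toward $Q/M$. Let $\Phi_i$ be a block with symbol $Q_i$, coefficient field $B_i$ and mixing measure $\pi_i$.

*Assembling the penalty.* First let $w\ge0$ be continuous and compactly supported, of any positive mass, and put $\Omega=\{w>0\}$. We maintain a residual field $r=\sum_ir^iQ_i$ whose coordinates are continuous, positive on $\Omega$ and zero elsewhere. Initially $r^i=w$, so $r=wQ$.

Choose $a_i\in C_c(\Omega)$ with $0\le a_i\le r^i/2$ and $\int a_i\ge\frac13\int r^i$. The form

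$$\Psi=\sum_i\int a_i(y)\,(\Phi_i)_{y,h}\,dy$$

lies in $\mathcal K$ and has coefficient field $\sum_ia_i*\big(h^{-d}B_i(\cdot/h)\big)$. As $h\to0$, this field converges uniformly to $\sum_ia_iQ_i$, with support in a fixed compact subset of $\Omega$. For a small $h\le1$, subtracting it from $r$ therefore leaves all coordinates positive on $\Omega$.

The integral of the field is exactly $\sum_i(\int a_i)Q_i$. So each $\int r^i$ falls by $\int a_i$, and hence by at least a third. Repeating the step gives forms $\Psi_1,\Psi_2,\dots$, with residuals that tend to zero in $L^1$ on the bounded set $\Omega$. Consequently

$$\int w\,Q(D^kf)\,dx=\sum_n\Psi_n(f)\qquad\text{for all }f\in C^k .$$

The mixing measures have total mass $(\int w)\sum_i\|\pi_i\|$, and all stencils satisfy (1) with a constant that depends only on the blocks.

A lower semicontinuous probability density is a countable sum of nonnegative functions in $C_c$. By monotone convergence, $J^Q(f)=\int(Lf)^2d\pi(L)$ with $\|\pi\|=\sum_i\|\pi_i\|$. Drawing $L$ from $\pi/\|\pi\|$ and multiplying it by $\|\pi\|^{1/2}$ gives the sampler. $\square$

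**Proof of Corollary 5.** By (1), $\|L\phi\|_2^2\le CK^2$. Put $\Sigma=\mathbb E\tilde\Sigma_N$, so that $J(f_{\mathbf w})=\mathbf w^\top\Sigma\mathbf w$. Independence gives $\mathbb E\|\tilde\Sigma_N-\Sigma\|_F\le CK^2/\sqrt N$. Changing one sample changes this norm by at most $\sqrt2\,CK^2/N$. McDiarmid's inequality gives the result. $\square$

## B. Auxiliary Results

We use the following known results.

### B.1. B-splines

**Lemma 13** (de Boor, 2001).

(a) *For $T=\{t_0<\dots<t_j\}$ and $g\in C^j$, we have $\Delta_Tg=\int g^{(j)}M_T$. Here $M_T$ is the density of $\sum_iW_it_i$, with $W$ uniform on the probability simplex. It is piecewise polynomial, with mean $\bar t$ and variance $v(T)$.*

(b) *For a strictly increasing sequence $(z_i)_{i\in\mathbb Z}$, put $Z_i=\{z_i,\dots,z_{i+k}\}$ and $N_i=\frac{z_{i+k}-z_i}{k}M_{Z_i}$. Then $\sum_iN_i=1$ almost everywhere on $(\inf z_i,\sup z_i)$.*

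(c) *(de Boor–Fix formula.) If $g=\sum_ib_iN_i$ and $y\in(z_i,z_{i+k})$ is not a knot, then*

$$b_i=\sum_{r=0}^{k-1}(-1)^{k-1-r}\psi_i^{(k-1-r)}(y)\,g^{(r)}(y),\qquad \psi_i(t)=\frac{\prod_{l=1}^{k-1}(z_{i+l}-t)}{(k-1)!}.$$

*The coefficient of $g(y)$ is $1$, and that of $g^{(r)}(y)$ is $O_k((z_{i+k}-z_i)^r)$.*

### B.2. Polynomials and differential operators

**Lemma 14** (Malgrange, 1964; Palamodov, 1970). *The space $C_c^\infty(\mathbb R^d;\mathbb C)$ is a flat module over $\mathbb C[\partial_1,\dots,\partial_d]$. In particular, tensoring with it preserves inclusions and finite intersections of submodules.*

**Lemma 15** (Pieri's rule; see Howe, 1995). *Let $d\ge2$, and let $GL_d$ act on $\mathbb C[\xi,\eta]$ by the same linear substitution in $\xi$ and $\eta$. Every invariant subspace is generated as a representation by its highest weight vectors. These have the form $(\xi_1\eta_2-\xi_2\eta_1)^l\,b(\xi_1,\eta_1)$ with $b$ homogeneous.*

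**Lemma 16** (Axler, Bourdon & Ramey, 2001, Chapter 5). *The forms of degree $k$ are the direct sum of the spaces $|x|^{2j}\mathcal H_{k-2j}$. The sum is orthogonal both in $L^2$ of the sphere and for the inner product $p(\partial)q$. For $h\in\mathcal H_l$, we have $h(\partial)h=2^l(d/2)_l\|h\|_S^2$.*
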